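# Beyond Double Robustness: Varying Coefficients and Higher-Order Targeting for Continuous Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks for the average dose-response function (ADRF), such as VCNet, feed one shared representation of the covariates to an outcome head and a treatment density head. Their guarantees are doubly robust: fitted functions with error $r$ leave a bias of order $r^2$. We show that this structure permits much more, and we find the exact limit. Suppose that the representation has dimension $k$, that the heads have $s$ derivatives in the representation and $\gamma$ in the dose, and that the outcome noise is independent. First, if the coefficients of the outcome head vary with the dose, in a sense that holds generically, we estimate the ADRF at rate $n^{-\gamma/(2\gamma+1)}+r^{s+1}$ whenever $s+1>\gamma(k-2)$. The representation, both heads and the noise law are unknown. For smooth heads, any polynomial learning rate therefore gives the accuracy of a randomized trial. Second, we prove that this rate is minimax optimal, and that $r^2$ returns if either the variation of the coefficients or the noise assumption is removed.

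## 1 Introduction

The average dose-response function (ADRF) gives the mean outcome in a population as a function of a continuous treatment. Estimating it from observational data requires adjusting for covariates, a task often left to a flexible learner. The ADRF is a function of a single variable, and the basic question is how much of the learner's error it must inherit.

The standard answer is double robustness. If the treatment density and the outcome regression are learned with errors $r_1$ and $r_2$, the bias is of order $r_1r_2$ (Kennedy et al., 2017). Nie et al. (2021) obtain the bound $n^{-1/3}\sqrt{\log n}+r_1r_2$ for their varying coefficient network (VCNet) with functional targeted regularization. For unstructured nuisance functions, product remainders of this kind are optimal (Balakrishnan et al., 2023; Jin & Syrgkanis, 2024). This is a serious limit in high dimension, where learners converge at rate $n^{-c}$ with small $c$.

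VCNet does have structure. Its two heads read the same representation $z$, and the coefficients of its outcome head $f(t,z)$ vary with the dose $t$. Neither feature enters the product bound. We show that, together with the independent outcome noise assumed by Nie et al., they remove the product barrier. An error $\Delta$ in the representation inflates the mean squared residual at dose $t$ by about $(\nabla_zf(t,z)^\top\Delta)^2$, while noise contributes the same amount at every dose. The pattern of residuals across doses thus reveals the second moments of $\Delta$, which determine the leading bias. Higher powers of the residuals reveal the remaining terms.

Our first contribution is an estimator built on this observation. It starts from any black-box outcome regression with error $r$. If the truth is within $\xi\le r$ of a model with a shared $k$-dimensional representation, and $s+1>\gamma(k-2)$, its error is of order
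$$
n^{-\gamma/(2\gamma+1)}+r^{s+1}+r\xi . \tag{1}
$$
Here $s$ and $\gamma$ are the smoothness of the heads in $z$ and in $t$. The first term is the optimal rate in a randomized trial. The main difficulty is that the heads are unknown and their input is never observed. We prove that they can nevertheless be recovered to accuracy $r^s$, up to sampling and approximation error and a relabeling of the representation.

Our second contribution is to show that (1) is the minimax rate, and that the gain disappears without varying coefficients or with noise whose variance depends on the dose.

As a consequence, for smooth heads the randomized-trial rate is attainable when the representation is merely Hölder continuous, of any order and in any fixed number of covariates.

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$. The norm $\|u\|_{(\gamma)}$ is the largest sup norm of the weak derivatives of $u$ of orders $0,\dots,\gamma$. Curves in the dose are written $f_z=f(\cdot,z)$, and $\nabla$ is the gradient in $z$. For a polynomial $P$, $|P|$ is the Euclidean norm of its coefficients. We fix integers $k\ge1$, $s\ge2$, $\gamma\ge1$ and a number $L\ge1$. Unless stated otherwise, constants in $\lesssim$ and $O(\cdot)$ depend only on these four quantities.

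## 2 Problem Statement and Background

We observe $2n$ i.i.d. copies of $(Y,X,T)$, where $n\ge3$, $T\in[0,1]$, and $X$ lies in an arbitrary measurable space $\mathcal X$. Let $\mu_x(t)=\mathbb E(Y\mid X=x,T=t)$, and let $\pi_x$ be the density of $T$ given $X=x$. When there is no unmeasured confounding, the ADRF is
$$\psi(t)=\mathbb E\,\mu_X(t).$$
We are also given an estimate $\hat\mu$, trained on separate data and treated as fixed.

The representation takes values in $\mathcal Z=[0,1]^k$, and the heads are defined on the larger cube $\Omega=[-1,2]^k$.

**Definition 1.** Heads $f,g:[0,1]\times\Omega\to\mathbb R$ and a noise variable $V$ are *admissible* if the following hold for all $z,z'\in\Omega$.

(i) The $z$-derivatives of $f$ and $g$ of orders $0,\dots,s$ are continuous and have $\|\cdot\|_{(\gamma)}$ norm at most $L$ as functions of $t$. Also $g\ge1/L$ and $\int g_z=1$.

(ii) $\mathbb EV=0$ and $\mathbb E|V|^{3s}\le L$.

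(iii) $\|f_z-f_{z'}\|\ge|z-z'|/L$.

(iv) For every homogeneous polynomial $p$ of degree $2,\dots,s$, the variance of $p(\nabla f(t,z))$ for uniform $t$ is at least $|p|^2/L$.

**Assumption 1.** Let $0\le\xi\le r\le1$. There are an admissible $(f,g,V)$ and a measurable map $\zeta:\mathcal X\to\mathcal Z$ such that:

(a) $Y=\mu_X(T)+V$, with $V$ independent of $(X,T)$;

(b) $\mathbb P(\zeta(X)\in B)\ge\mathrm{vol}(B)/L$ for all Borel $B\subset\mathcal Z$;

(c) $\|\mu_x-f_{\zeta(x)}\|_{(\gamma)}\le\xi$ and $\|\pi_x-g_{\zeta(x)}\|_{(\gamma)}\le\xi$ for all $x$;

(d) $\|\hat\mu_x-\mu_x\|\le r$ for all $x$.

**Remark 1.** The estimator uses $k,s,\gamma$ and the bounds $L,r,\xi$. It does not know $\zeta$, $f$, $g$ or the law of $V$, and $\zeta$ need not have any regularity. Independent noise and errors bounded uniformly in $x$ are also assumed by Nie et al. Part (c) goes beyond their theorem: it says that a shared representation is approximately correct. In place of independence, our proofs need only that $\mathbb E(V^j\mid X,T)$ is constant for $j\le s$ and that (ii) holds conditionally. For $s=2$ this is homoscedasticity.

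Condition (iii) says that the outcome head uses the whole representation, so no coordinate affects the treatment alone. Condition (iv) says that the coefficients vary. For $k=1$ it holds with some $L$ exactly when $|\partial_zf(\cdot,z)|$ is nonconstant for every $z$. An example for any $k$ is
$$
f(t,z)=\Phi(t)^\top z,\qquad \Phi_i(t)=t^{(s+1)^{i-1}}, \tag{2}
$$
because the monomials in $\Phi$ of degrees $1,\dots,s$ are distinct positive powers of $t$. Both conditions are generic.

**Proposition 1.** Let $f$ have the smoothness in (i), and let $N=2k+\binom{k+s}{s}$. Take distinct doses $t_1,\dots,t_N$ and smooth functions $b_i$ with $b_i(t_j)=\mathbb I(i=j)$. For almost every $(v_1,\dots,v_N)\in\mathbb R^{Nk}$, the head $f(t,z)+\sum_ib_i(t)v_i^\top z$ satisfies (iii) and (iv) for some finite $L$.

## 3 Varying Coefficients Reveal the Representation Error

### 3.1 The Doubly Robust Remainder

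Suppose for a moment that the heads are known, and that a unit with representation $z$ is assigned the value $w$. Its contribution to the doubly robust bias at dose $t_0$ is
$$
\{f(t_0,z)-f(t_0,w)\}\left\{\frac{g(t_0,z)}{g(t_0,w)}-1\right\}. \tag{3}
$$
Let $\mathcal P$ be the span of the monomials of degrees $2,\dots,s$ in $k$ variables. Both factors in (3) vanish at $z=w$. Expanding each to degree $s-1$ shows that (3) equals $P(z-w)+O(|z-w|^{s+1})$ for some $P\in\mathcal P$. We therefore need a statistic whose mean is $P(z-w)$.

### 3.2 The Corrector

Let $(\hat f,\hat g,\hat V)$ be admissible. The Appell polynomials $A_j$ of $\hat V$ are defined by $\mathbb EA_j(y+\hat V)=y^j$ for all $y$. For another centered noise $V$, put $e(V)=\max_{2\le j\le s}|\mathbb EA_j(V)|$, so that $e(\hat V)=0$.

**Lemma 1.** For $w\in\Omega$ and $P\in\mathcal P$ there are weights $\omega_2,\dots,\omega_s$, linear in $P$ and continuous in $w$, with $\|\omega_j\|_{(\gamma)}\lesssim|P|$, such that
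$$
C_{w,P}(y,t)=\sum_{j=2}^s\omega_j(t)\,A_j\big(y-\hat f(t,w)\big)
$$
has the following property. Let $T$ have density $\tilde\pi$, and let $Y=\tilde\mu(T)+V$ with $V$ centered and independent of $T$. If $z\in\Omega$ and $\|\tilde\mu-\hat f_z\|_\infty+\|\tilde\pi-\hat g_z\|_\infty+e(V)\le D\lesssim1$, then
$$
|\mathbb EC_{w,P}(Y,T)-P(z-w)|\lesssim|P|\,\big(|z-w|^{s+1}+|z-w|D+D^2\big).
$$

For example, let $k=1$, $s=2$ and $P(\Delta)=\Delta^2$. With $q=(\partial_z\hat f(\cdot,w))^2$ and $\bar q=\int q$,
$$
C_{w,P}(y,t)=\frac{q(t)-\bar q}{\hat g(t,w)\,\|q-\bar q\|^2}\Big\{(y-\hat f(t,w))^2-\mathbb E\hat V^2\Big\}.
$$
This regresses the squared residual on the squared coefficient, across doses.

### 3.3 Fitting the Heads

To get bias $r^{s+1}$ from Lemma 1 we need heads with error $r^s$. Regressing on the learned representation does not achieve this, because the regressor has error $r$. Instead we group units with similar predicted curves, and fit each group by a mixture over the latent representation.

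Fix a continuous orthonormal wavelet basis $\{\chi_{li}\}$ of $L^2[0,1]$, with $O(2^l)$ functions at level $l\ge0$, such that
$$
\sum_i|\chi_{li}(t)|\lesssim2^{l/2},\qquad|\langle u,\chi_{li}\rangle|\lesssim2^{-l(\gamma+1/2)}\|u\|_{(\gamma)} \tag{4}
$$
(Cohen et al., 1993). Let $l_n$ be the largest $l$ with $2^{l(2\gamma+1)}\le n$. For $l\le l_n$ set
$$
h_l=\max\left\{r,\ \frac{(2^{l(2\gamma+1)}/n)^{1/(2s+k)}}{\log n}\right\}.
$$
At each level $l$, choose a maximal set of points $x_a$ whose curves $\hat\mu_{x_a}$ are more than $5h_l$ apart. Write $h_a=h_l$ and define the cell
$$\mathcal X_a=\{x:\|\hat\mu_x-\hat\mu_{x_a}\|\le5h_a\}.$$
The index $a$ runs over the cells of all levels. Larger cells will be used to learn finer features in the dose.

From the first $n$ observations, compute a median-of-means estimate $\hat m_{ajli}$ of $\mathbb E[Y^j\chi_{li}(T)\mid X\in\mathcal X_a]$ for all $a$, $0\le j\le s$, $l\le l_n$ and $i$. Use $\lceil24\log n\rceil$ blocks, and return zero if the cell has fewer observations than blocks.

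A *candidate* consists of an admissible $(f',g',V')$ and, for each $a$, a probability measure $\nu'_a$ on $\{z\in\mathcal Z:\|f'_z-\hat\mu_{x_a}\|\le7h_a\}$. Its moment curves and loss are
$$
M'_{aj}(t)=\int\mathbb E\{f'(t,z)+V'\}^j\,g'(t,z)\,d\nu'_a(z),\qquad
\mathcal L=\max_{a,j,l,i}\frac{|\langle M'_{aj},\chi_{li}\rangle-\hat m_{ajli}|}{\tau_{al}},
$$
where $\tau_{al}=\sqrt{\log n/(nh_a^k)}+\xi2^{-l(\gamma+1/2)}$.

Let $(\hat f,\hat g,\hat V,(\hat\nu_a))$ have loss at most $\inf\mathcal L+1$. The loss involves finitely many coefficients, so the choice can be made measurably from a countable set of candidates.

## 4 Higher-Order Targeting

### 4.1 The Estimator

Let $w(x)$ be a measurable minimizer of $\|\hat f_w-\hat\mu_x\|$ over $w\in\Omega$. Let $P_{t_0,w}\in\mathcal P$ be the polynomial of Section 3.1, computed from $(\hat f,\hat g)$. For $\varphi\in L^2[0,1]$ define, with $w=w(x)$,
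$$
S_\varphi(y,x,t)=\langle\varphi,\hat f_w\rangle+\varphi(t)\frac{y-\hat f(t,w)}{\hat g(t,w)}-\int_0^1\varphi(t_0)\,C_{w,P_{t_0,w}}(y,t)\,dt_0 .
$$
The first two terms form the doubly robust score that underlies targeted regularization. The third removes its bias to order $s$. With $\mathbb P_n$ the empirical measure of the last $n$ observations, our estimator is the continuous curve
$$
\hat\psi=\sum_{l\le l_n}\sum_i\mathbb P_n(S_{\chi_{li}})\,\chi_{li}.
$$

**Theorem 1.** Let $\delta_n=(\log n)^{(k+3)/2}\{n^{-\gamma/(2\gamma+1)}+n^{-s/(2s+k)}\}$. Under Assumption 1,
$$
\big(\mathbb E\|\hat\psi-\psi\|^2\big)^{1/2}\lesssim n^{-\gamma/(2\gamma+1)}+r^{s+1}+r\xi+r\delta_n+\delta_n^2 .
$$
If $s+1>\gamma(k-2)$, the last two terms can be omitted.

**Remark 2.** The last condition always holds for $k\le2$, and it holds for every $k$ once the heads are smooth enough in $z$. For $s=\gamma=2$, $k\le3$ and $\xi=0$, the rate is $n^{-2/5}+r^3$. At the other extreme $\xi=r$, the bound has the usual remainder $r^2$.

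### 4.2 Optimality

**Theorem 2.** Let $L\ge L_0(k,s,\gamma)$, $n^{-\gamma/(2\gamma+1)}\le r\le1$ and $0\le\xi\le r$. There is a function $\hat\mu$ on $\mathcal X=[0,1]^3$ such that
$$
\inf_{\tilde\psi}\ \sup\ \mathbb E\|\tilde\psi-\psi\|\gtrsim n^{-\gamma/(2\gamma+1)}+r^{s+1}+r\xi .
$$
The infimum is over all estimators, and the supremum is over laws satisfying Assumption 1. The bound holds even if $X$ is known to be uniform and $V$ standard normal.

Thus (1) is the minimax rate when $s+1>\gamma(k-2)$. The restriction on $r$ only excludes a black box more accurate than one-dimensional regression.

The next result shows where the gain comes from.

**Theorem 3.** Let $\Phi:[0,1]\to\mathbb R^k$ have smooth, linearly independent components. Consider outcome heads $f(t,z)=f^\circ(t)+\Phi(t)^\top z$ with $f^\circ$ unknown, and take $\xi=0$. Weaken Assumption 1 in either of two ways:

(a) drop (iv), and suppose that $\Phi(t)^\top J\Phi(t)$ is constant for some symmetric matrix $J\ne0$;

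(b) let $\Phi$ satisfy (iv), but allow $V\mid X,T\sim N(0,\sigma^2(T))$.

Fix $c>0$. In both cases there are $L,c'>0$, depending on $\Phi,c,s,\gamma$, such that for all large $n$ and $0<r\le n^{-c}$ the minimax risk is at least $c'r^2$ for some $\hat\mu$.

**Remark 3.** For linear heads and $s=2$, case (a) is exactly the failure of (iv), so (iv) decides between the remainders $r^3$ and $r^2$. With a binary treatment and $k=2$, a matrix $J$ as in (a) always exists, and the same proof applies with sums over $t\in\{0,1\}$. A continuum of doses is what makes (iv) generic for all $k$ and $s$.

### 4.3 Consequences

The first consequence needs no black box.

**Corollary 1.** Suppose Assumption 1(a)–(c) holds with $\xi=0$. Let $X$ have a density bounded below on $\mathcal X=[0,1]^d$, and let $\zeta$ be Hölder of order $\beta\in(0,1]$. If $s>(d+1)/(2\beta)$ and $s+1>\gamma(k-2)$, then $\psi$ can be estimated from $3n$ observations with root mean squared error $O(n^{-\gamma/(2\gamma+1)})$. The constant also depends on $d$, $\beta$ and the density and Hölder bounds.

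The second gives root-$n$ inference for averages and contrasts of the curve.

**Corollary 2.** Fix a law and a bounded $\varphi$ with $\operatorname{Var}\langle\varphi,\mu_X\rangle>0$. Suppose that $2s>k$ and that Assumption 1 holds with $\xi=0$ and $r=n^{-c}$, where
$$c>\max\left\{\frac1{2s+2},\ \frac1{4\gamma+2},\ \frac k{4s+2k}\right\}.$$
If $\hat\sigma^2$ is the sample variance of $S_\varphi$, then $\sqrt n\{\mathbb P_nS_\varphi-\langle\varphi,\psi\rangle\}/\hat\sigma$ converges in law to $N(0,1)$.

The threshold for $c$ tends to zero as the heads become smoother. The usual requirement is $c>1/4$.

## 5 Related Work

**Networks and Dose-Response Estimation.** Shared representations with separate heads appear in Shalit et al. (2017) and Shi et al. (2019). Nie et al. (2021) introduced the varying coefficient head and targeting of the whole curve. Recent analyses of learned representations use first-order orthogonal scores, with product remainders (Melnychuk et al., 2025; Aradillas Fernandez et al., 2026). Bonvini & Kennedy (2022) improve on the product for the ADRF with higher-order influence functions, but reach the randomized-trial rate only with covariate smoothness proportional to $d$. Kim & Wang (2026) obtain optimal rates when the regression lies in a reproducing kernel Hilbert space. Corollary 1 asks for smoothness of the heads instead.

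**Black-Box Rates and Higher-Order Orthogonality.** Our minimax formulation follows Balakrishnan et al. (2023), and Lemma 4 is a version of the mixture arguments used there and in Robins et al. (2009). Higher-order orthogonality is due to Mackey et al. (2018), with roots in the projected scores of Waterman & Lindsay (1996). Two works are closest to ours. Jin et al. (2025) reach arbitrary order in the partially linear model with independent non-Gaussian *treatment* noise, using the Appell polynomials of that noise. Bonhomme et al. (2024) reach arbitrary order when the conditional likelihood has a known parametric form. Lemma 1 is in the spirit of both. Here the outcome model, treatment model and noise law are all nonparametric, and Gaussian noise is allowed. The cost of learning the heads is included, and the order is shown to be optimal.

**Measurement Error.** A learned representation is a mismeasured confounder. Expansions in a small measurement error go back at least to Chesher (1991). Evdokimov & Zeleneev (2024) use an instrument to reduce the bias of nonparametric regression from second to third or fourth order. Identification without side information, through independence or heteroscedasticity, is studied by Schennach & Hu (2013) and Lewbel (2012). We draw on these ideas, but our error is an arbitrary small function of $X$, with no centering or independence, and no instrument is available.

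## 6 Conclusion

With a shared representation, varying coefficients and independent noise, the ADRF inherits the $(s+1)$-st power of the learner's error, and no estimator does better in the worst case. The result concerns statistical limits. We have not shown that the fit in Section 3.3 can be computed efficiently, and our constants grow with $k$ and $s$. When $s+1\le\gamma(k-2)$, our upper and lower bounds need not match.

## A Appendix

### A.1 Notations and Definitions

Put $\varepsilon_l=\sqrt{\log n/(nh_l^k)}$ and $\bar h=\max(r,1/\log n)$, so that $h_0\le h_l\le\bar h\le1$. For $l\le l_n$, both $2^{l/2}\varepsilon_l$ and $2^{-l\gamma}(h_l^s-r^s)$ are at most
$$(\log n)^{(k+1)/2}\,2^{-l\gamma}\,(2^{l(2\gamma+1)}/n)^{s/(2s+k)}.$$
This sequence is geometric in $l$, so it is largest at $l=0$ or $l=l_n$. Hence
$$
\sum_{l\le l_n}\big(2^{l/2}\varepsilon_l+2^{-l\gamma}h_l^s\big)+2^{-l_n\gamma}\lesssim\delta_n+r^s. \tag{5}
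$$

Let $\mathcal Z_a=\{z\in\mathcal Z:\|f_z-\hat\mu_{x_a}\|\le7h_a\}$, and define $\hat{\mathcal Z}_a$ in the same way from $\hat f$. Let $\nu_a$ be the law of $\zeta(X)$ given $X\in\mathcal X_a$. We write $M_{aj}$ for the moment curves of $(f,g,V,(\nu_a))$ and $\hat M_{aj}$ for those of the fitted candidate.

The representation is defined only up to relabeling, so we measure the error of the fit by
$$
D=e(V)+\sup_{z\in\mathcal Z}\ \min_{z'\in\Omega}\big(\|f_z-\hat f_{z'}\|_\infty+\|g_z-\hat g_{z'}\|_\infty\big).
$$

We use the following fact (Lugosi & Mendelson, 2019, Theorem 2). For $m$ i.i.d. variables of variance $\sigma^2$, the median of means with $\lceil8\log(1/p)\rceil\le m$ blocks has error $O(\sigma\sqrt{\log(1/p)/m})$ with probability at least $1-p$.

### A.2 Useful Lemmas

**Lemma 2.** The sets $\mathcal Z_a$ of each level cover $\mathcal Z$ and have diameter at most $14Lh_a$, and $(f,g,V,(\nu_a))$ is a candidate. With probability $1-O(1/n)$,
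$$
|\langle M_{aj}-\hat M_{aj},\chi_{li}\rangle|\lesssim\tau_{al}\qquad\text{for all }a,\ j\le s,\ l\ge0,\ i. \tag{6}
$$

The next lemma is the main step.

**Lemma 3.** There is a constant $c_0>0$ such that, if $\bar h\le c_0$ and (6) holds, then $D\lesssim r^s+\xi+\delta_n$.

For the lower bounds, let $Q_0,Q_1$ be laws of $(W,Z,T,Y)$. Suppose that $W$ takes finitely many values and has the same law under both, and that $(T,Y)$ is independent of $W$ given $Z$. Let $X$ be uniform on $[0,1]^3$, and fix a function $W(X_1)$ with the law of $W$.

A *realization* of $Q_b$ is given by a map $\zeta$ such that $(W(X_1),\zeta(X))$ has the law of $(W,Z)$ under $Q_b$, with $(T,Y)$ given $X$ drawn from $Q_b(\cdot\mid Z=\zeta(X))$. We require $\zeta(x)$ to lie in the support of $Z$ given $W=W(x_1)$ for every $x$. All realizations of $Q_b$ have the same ADRF $\psi_b$.

**Lemma 4.** Let $\mathrm{TV}$ be the total variation distance between the two laws of $(W,T,Y)$. Every estimator has, under some realization of $Q_0$ or $Q_1$,
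$$\mathbb E\|\tilde\psi-\psi\|\ge\tfrac12\|\psi_0-\psi_1\|\,\big(\tfrac12-2n\,\mathrm{TV}\big).$$

### A.3 Proof of Theorem 1

Condition on the first $n$ observations. With $w=w(x)$, direct calculation gives $\mathbb E(S_\varphi\mid X=x)=\langle\varphi,\mu_x+R_x\rangle$, where
$$
R_x(t_0)=\{\mu_x(t_0)-\hat f(t_0,w)\}\left\{\frac{\pi_x(t_0)}{\hat g(t_0,w)}-1\right\}-\mathbb E\big(C_{w,P_{t_0,w}}(Y,T)\mid X=x\big).
$$
Admissibility gives $\|R_x\|_\infty\lesssim1$ and $\mathbb ES_\varphi^2\lesssim\|\varphi\|^2$. By Bessel's inequality and (4), the conditional risk satisfies
$$
\mathbb E\|\hat\psi-\psi\|^2\lesssim\frac{2^{l_n}}n+2^{-2l_n\gamma}+\sup_x\|R_x\|_\infty^2\lesssim n^{-2\gamma/(2\gamma+1)}+\sup_x\|R_x\|^2_\infty .
$$
In particular it is always bounded. This settles the case $\bar h>c_0$, and shows that the failure of (6) contributes $O(1/n)$.

Now let $\bar h\le c_0$, assume (6), and put $\delta=r^s+\xi+\delta_n$. By Lemma 3 and Assumption 1(c), each $x$ has a point $\tilde z\in\Omega$ with
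$$\|\mu_x-\hat f_{\tilde z}\|_\infty+\|\pi_x-\hat g_{\tilde z}\|_\infty+e(V)\lesssim\delta.$$
Then $\|\hat f_w-\hat\mu_x\|\le\|\hat f_{\tilde z}-\hat\mu_x\|\lesssim r+\delta$, and (iii) gives $|\tilde z-w|\lesssim\rho:=r+\delta_n$.

Replacing $(\mu_x,\pi_x)$ by $(\hat f_{\tilde z},\hat g_{\tilde z})$ changes the first term of $R_x(t_0)$ by $O(\rho\delta+\delta^2)$. That term therefore equals
$$P_{t_0,w}(\tilde z-w)+O(\rho^{s+1}+\rho\delta+\delta^2).$$
By Lemma 1, the conditional mean of the corrector has the same expansion. Hence
$$
\sup_x\|R_x\|_\infty\lesssim r^{s+1}+r\xi+r\delta_n+\delta_n^2, \tag{7}
$$
which proves the first claim.

By Young's inequality, $r\delta_n+\delta_n^2\lesssim r^{s+1}+\delta_n^{(s+1)/s}$. The condition $s+1>\gamma(k-2)$ is equivalent to $(s+1)/(2s+k)>\gamma/(2\gamma+1)$, and then $\delta_n^{(s+1)/s}\lesssim n^{-\gamma/(2\gamma+1)}$. ∎

### A.4 Proof of Theorem 2

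Let $f_0(t,z)=\Phi(t)^\top z$ as in (2), $g_0=1$ and $V\sim N(0,1)$. Choose $L_0\ge2$ so that these are admissible with constant $L_0/2$. Divide $\mathcal Z$ into cubes of side $\rho=1/\lceil k/r\rceil$. Let $Z$ be uniform on $\mathcal Z$, let $W$ be the center of its cube, and set $\hat\mu_x=\Phi^\top W(x_1)$.

Fix a smooth $1$-periodic function $B$ with $B(0)=0$ and $\int_0^1B=1$. For a small constant $\lambda>0$, put $\kappa=\lambda\max(\rho^s,\xi)$ and
$$
\phi_t(z)=\big(z_1+\kappa\rho\,(t-\tfrac12)B(z_1/\rho),\ z_2,\dots,z_k\big).
$$
Each $\phi_t$ maps every cube bijectively onto itself. Define
$$
f_1(t,z)=f_0(t,\phi_t(z)),\qquad g_1(t,z)=\det\nabla\phi_t(z)=1+\kappa(t-\tfrac12)B'(z_1/\rho).
$$
Then $g_1(\cdot,z)$ is a density. Let $Q_b$ be the law with heads $(f_b,g_b)$.

Under $Q_1$ the pair $(T,\phi_T(Z))$ is uniform, by change of variables. Moreover $W$ is the center of the cube of $\phi_T(Z)$, and $Y=f_0(T,\phi_T(Z))+V$. So $(W,T,Y)$ has the same law under $Q_0$ and $Q_1$. On the other hand,
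$$\psi_1(t)-\psi_0(t)=\kappa\rho\,t(t-\tfrac12).$$

All realizations satisfy Assumption 1 when $\lambda$ is small. Part (d) holds with error at most $k\rho/2\le r/2$. For part (c) under $Q_1$ there are two cases:

- If $\xi\le\rho^s$, all the norms in (i) of $f_1-f_0$ and $g_1-g_0$ are $O(\lambda)$. Hence $(f_1,g_1,V)$ is admissible.
- If $\xi>\rho^s$, the curves of $(f_1,g_1)$ are within $O(\lambda\xi)$ of those of $(f_0,g_0)$ in $\|\cdot\|_{(\gamma)}$. Hence (c) holds with heads $(f_0,g_0)$.

Lemma 4 now gives a lower bound of order $\kappa\rho\asymp r^{s+1}+r\xi$.

Finally, fix a realization of $Q_0$ and add to $f_0$ a function $\theta(t)$ with $\|\theta\|_{(\gamma)}\le1$ and $\|\theta\|_\infty\le r/2$. Assumption 1 still holds, and estimating $\psi$ is Gaussian regression for $\theta$ with uniform design. The classical lower bound $n^{-\gamma/(2\gamma+1)}$ (Tsybakov, 2009, Section 2.6) uses alternatives whose sup norm is a small multiple of $n^{-\gamma/(2\gamma+1)}\le r$. It therefore applies here. ∎

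### A.5 Proof of Theorem 3

Constants in this proof may depend on $\Phi$ and $c$. In case (b), take any symmetric $J\ne0$. Fix a unit vector $\theta$ with $J\theta\ne0$ and an integer $N\ge2$ with $c(N+1)>1$.

*Matching Gaussian moments.* Let $I=[-\frac12,\frac12]^k$. Consider the functionals $p\mapsto\int_Ipq$ on polynomials of degree at most $N$, where $q$ is bounded above and bounded below by a positive constant. They form a convex cone, which is open because small polynomials can be added to $q$.

Choose $\Sigma_0$ to be so small a multiple of the identity that the nodes of a product Gauss–Hermite rule for $N(0,\Sigma_0)$, exact to degree $2N$, lie in $I$. Then expectation under $N(0,\Sigma_0)$ belongs to the cone. Otherwise, separation gives a nonzero $p$ that is nonnegative on $I$ and has Gaussian mean at most zero. This $p$ vanishes at the nodes, so $p^2$ has Gaussian mean zero, which is impossible.

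By openness, the same holds for $\Sigma_1=\Sigma_0+\lambda J$ with some $\lambda>0$. We obtain densities $q_0,q_1$ on $I$, bounded below, whose moments up to order $N$ are those of $N(0,\Sigma_0)$ and $N(0,\Sigma_1)$.

*The two laws.* Divide $\mathcal Z$ into cubes of side $\rho$, with $\rho/r$ between two small positive constants. Let $W$ range over their centers, and put $Z=W+\rho U$ and $m_b(v)=\int e^{v^\top u}q_b(u)\,du$. Under $Q_b$, let $(W,U,T)$ have density proportional to
$$q_b(u)\,e^{t\theta^\top(w+\rho u)}/m_b(\rho t\theta).$$
The law of $(W,T)$ does not depend on $b$, and the density of $Z$ is bounded below. Given $(W,U)$, the dose has density $g_b(t,Z)\propto e^{t\theta^\top Z}/m_b(\rho t\theta)$, which satisfies (i). Set
$$
f_b(t,z)=\Phi(t)^\top(z-\rho^2t\,\Sigma_b\theta),\qquad\sigma_b^2(t)=1-b\lambda\rho^2\,\Phi(t)^\top J\Phi(t),
$$
and let the noise be $N(0,\sigma_b^2(T))$. In case (a) this variance is constant. With $\hat\mu_x=\Phi^\top W(x_1)$, all realizations belong to the stated class for a suitable $L$.

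*Closeness.* Fix $t$. Let $H(v)\in L^1(\mathbb R)$ be $e^{t\theta^\top v}$ times the density of $N(f_b(t,v),\sigma_b^2(t))$. Given $W$ and $T=t$, the density of $Y-\Phi(t)^\top W$ is proportional to $\int H(\rho u)q_b(u)\,du$, which has mass $1+O(\rho)$.

The derivatives of $H$ of order $N+1$ have $L^1$ norm $O(e^{|v|})$. By Taylor's theorem, replacing $q_b$ by $N(0,\Sigma_b)$ changes the integral by $O(\rho^{N+1})$ in $L^1$. After this replacement, the tilted law of $U$ is $N(\rho t\Sigma_b\theta,\Sigma_b)$. The normalized integral is then the centered normal density with variance
$$\sigma_b^2(t)+\rho^2\Phi(t)^\top\Sigma_b\Phi(t)=1+\rho^2\Phi(t)^\top\Sigma_0\Phi(t),$$
which does not depend on $b$. Thus $\mathrm{TV}=O(\rho^{N+1})=o(1/n)$.

*Separation.* Since $\mathbb E_b(U\mid T=t)=\rho t\Sigma_b\theta+O(\rho^2)$,
$$\psi_1(t)-\psi_0(t)=\lambda\rho^2(\mathbb ET-t)\,\Phi(t)^\top J\theta+O(\rho^3).$$
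The function $\Phi^\top J\theta$ is nonzero, so $\|\psi_1-\psi_0\|\gtrsim\rho^2$. Lemma 4 completes the proof. ∎

### A.6 Proof of Lemma 1

Write $\Delta=z-w$. We first construct weights with $\int\omega_j\hat g_w=0$ and
$$
\sum_{j=2}^s\int\omega_j\,(\hat f_z-\hat f_w)^j\,\hat g_z=P(\Delta)+O(|P||\Delta|^{s+1}). \tag{8}
$$

Let $P$ be homogeneous of degree $j$, and let $v(t)$ be the vector of degree-$j$ monomials in $\nabla\hat f(t,w)$. By (iv), its covariance matrix for uniform $t$ has eigenvalues at least $1/L$. For $\omega=\lambda^\top(v-\int v)/\hat g_w$ we have $\int\omega\hat g_w=0$ and $\int\omega\hat g_wv=\operatorname{Cov}(v)\lambda$. So there is a unique $\lambda$ for which
$$\int\omega(t)\hat g(t,w)\{\nabla\hat f(t,w)^\top\Delta\}^j\,dt=P(\Delta)\quad\text{for all }\Delta.$$
It is linear in $P$, continuous in $w$, and satisfies $|\lambda|\lesssim|P|$. By (i), $\|\omega\|_{(\gamma)}\lesssim|P|$.

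Expand $\hat f_z-\hat f_w$ and $\hat g_z$ to degree $s-1$. Because $j\ge2$, this gives
$$\int\omega\,(\hat f_z-\hat f_w)^j\hat g_z=P(\Delta)+P^+(\Delta)+O(|P||\Delta|^{s+1}),$$
where $P^+$ has only degrees $j+1,\dots,s$ and $|P^+|\lesssim|P|$. For $j=s$ we have $P^+=0$. For smaller $j$, subtract the weights already constructed for $P^+$. Downward induction and linearity prove (8).

Next, $A_j'=jA_{j-1}$, so $A_j(y+V)=\sum_i\binom jiA_i(V)y^{j-i}$. Put $e_i=\mathbb EA_i(V)$, and note that $e_0=1$ and $e_1=0$. The function $d=\tilde\mu-\hat f_w$ satisfies $\|d\|_\infty\lesssim|\Delta|+D$. Hence, for $2\le j\le s$ and uniformly in $t$,
$$
\tilde\pi\,\mathbb EA_j(d+V)=\tilde\pi\Big\{d^j+e_j+\sum_{i=2}^{j-1}\binom jie_id^{j-i}\Big\}
=(\hat f_z-\hat f_w)^j\hat g_z+e_j\hat g_w+O(|\Delta|D+D^2). \tag{9}
$$
Multiply by $\omega_j$, integrate, and sum over $j$. The terms in $e_j$ vanish, and (8) gives the result. ∎

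### A.7 Proof of Lemma 2

Fix a level and write $h=h_l$. For all $x$ we have $\|\hat\mu_x-f_{\zeta(x)}\|\le r+\xi\le2h$. This has three consequences.

1. The curves $f_{\zeta(x_a)}$ are more than $h$ apart, so there are $O(h^{-k})$ cells. By maximality the cells cover $\mathcal X$.
2. The cell $\mathcal X_a$ contains every $x$ with $\|f_{\zeta(x)}-f_{\zeta(x_a)}\|\le h$. By Assumption 1(b), $\mathbb P(X\in\mathcal X_a)\gtrsim h^k$.
3. We have $\zeta(\mathcal X_a)\subset\mathcal Z_a$, so $(f,g,V,(\nu_a))$ is a candidate.

The finitely many closed sets $\mathcal Z_a$ cover $\zeta(\mathcal X)$, which is dense in $\mathcal Z$, so they cover $\mathcal Z$. The diameter bound follows from (iii).

Since $nh_0^k$ grows at least as a power of $n$, Chernoff's bound shows that, with probability $1-O(1/n)$, every cell holds at least a constant times $nh_a^k$ observations. Given $X$, the variable $Y^j\chi_{li}(T)$ has bounded second moment. Its mean given $X\in\mathcal X_a$ is
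$$\langle M_{aj},\chi_{li}\rangle+O(\xi2^{-l(\gamma+1/2)}),$$
by Assumption 1(c), the product rule and (4).

There are $O(n^2)$ estimates in all. The median-of-means bound with $p=n^{-3}$ shows that the true candidate has loss $O(1)$ with probability $1-O(1/n)$. On that event the fitted candidate does too, which gives (6) for $l\le l_n$. For $l>l_n$, (4) bounds the coefficient by a constant times $2^{-l(\gamma+1/2)}\le n^{-1/2}\le\tau_{al}$. ∎

### A.8 Proof of Lemma 3

We call a pair of curves $(f_z,g_z)$ with noise $V$ the *true unit* $z$, and $(\hat f_{z'},\hat g_{z'})$ with noise $\hat V$ the *fitted unit* $z'$. Each unit defines a law of $(Y,T)$.

Fix $z_0\in\mathcal Z$. Take a level-$0$ cell $a_0$ with $z_0\in\mathcal Z_{a_0}$ and a point $w\in\hat{\mathcal Z}_{a_0}$. Then $\|f_{z_0}-\hat f_w\|\le14h_0$. No constant below depends on $z_0$.

**Step 1: a crude bound.** By (4) and (6),
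$$\|M_{a_0j}-\hat M_{a_0j}\|_\infty\lesssim\sum_l2^{l/2}\min(\tau_{a_0l},2^{-l(\gamma+1/2)})\lesssim\xi+\varepsilon_0^{2\gamma/(2\gamma+1)}\lesssim\bar h.$$
Both $\mathcal Z_{a_0}$ and $\hat{\mathcal Z}_{a_0}$ have diameter $O(h_0)$. Therefore
$$\big\|g_{z_0}\,\mathbb E(f_{z_0}+V)^j-\hat g_w\,\mathbb E(\hat f_w+\hat V)^j\big\|_\infty\lesssim\bar h\qquad(0\le j\le s).$$
Taking $j=0,1,\dots,s$ in turn shows that the densities, the outcome curves and the noise moments agree to $O(\bar h)$. As $z_0$ is arbitrary, $D\lesssim\bar h$.

**Step 2: common coordinates.** Let $G=\int\nabla\hat f(t,w)\nabla\hat f(t,w)^\top dt$. By (iii), its eigenvalues are at least $L^{-2}$. Define a bounded linear map $\Lambda:L^2[0,1]\to\mathbb R^k$ and a map $H:\Omega\to\mathbb R^k$ by
$$\Lambda u=G^{-1}\int\nabla\hat f(t,w)u(t)\,dt,\qquad H(z')=\Lambda\hat f_{z'}.$$
The map $H$ has bounded $C^s$ norm, and its Jacobian at $w$ is the identity. By the inverse function theorem, $H$ is bi-Lipschitz on a ball of fixed radius about $w$, and its inverse has bounded $C^s$ norm on a ball of fixed radius about $H(w)$.

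For small $c_0$, the map $\phi(z)=H^{-1}(\Lambda f_z)$ is therefore defined on a ball of fixed radius about $z_0$. It has bounded $C^s$ norm, and $|\phi(z)-w|\lesssim|z-z_0|+h_0$. Put
$$u_z=f_z-\hat f_{\phi(z)},\qquad v_z=g_z-\hat g_{\phi(z)},\qquad\text{so that }\Lambda u_z=0 .$$

For $z\in\mathcal Z$ with $|z-z_0|\lesssim\bar h$, we claim that
$$
\|u_z\|_\infty+\|v_z\|_\infty\lesssim D. \tag{10}
$$
Indeed, let $z'$ attain the minimum in the definition of $D$. By (iii) and Step 1, $|z'-w|\lesssim\bar h$, so $z'$ lies in the ball where $H$ is bi-Lipschitz. Thus $|z'-\phi(z)|\lesssim|\Lambda(\hat f_{z'}-f_z)|\lesssim D$, which gives (10).

**Step 3: the mixing laws agree on smooth functions.** Fix $l\le l_n$ and write $h=h_l$. Let $K\ge14L$ be a constant, chosen in Step 4 in terms of $k,s,L$ only. Let $Q\subset\mathcal Z$ be a cube of side $Kh$ containing $z_0$, and let $Q^+$ be the concentric cube of side $3Kh$. For small $c_0$, such a cube exists and $\phi$ is defined on $Q^+\subset\Omega$.

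Let $a$ be any level-$l$ cell for which $\mathcal Z_a$ meets $Q$. Then $\mathcal Z_a\subset Q^+$. By Step 2 and (iii), both $\phi(\mathcal Z_a)$ and $\hat{\mathcal Z}_a$ lie within $O(h)$ of $w$. Define
$$\sigma_a(F)=\int F\circ\phi\,d\nu_a-\int F\,d\hat\nu_a,\qquad\eta_l=\varepsilon_l+\xi+h^s+\bar hD.$$
We will show that
$$
|\sigma_a(F)|\lesssim\eta_l\|F\|_{C^s}\ \text{ for all }F\in C^s(\Omega),\qquad e(V)\lesssim\eta_l. \tag{11}
$$

Consider a statistic $\sum_{j\le s}\theta_j(T)Y^j$ with $\|\theta_j\|_{(\gamma)}\lesssim1$. Its means under the $\nu_a$-mixture of true units and the $\hat\nu_a$-mixture of fitted units differ by $\sum_j\langle\theta_j,M_{aj}-\hat M_{aj}\rangle$. By (4), (6) and $\gamma\ge1$, this difference is at most a constant times
$$
\sum_{l'\ge0}2^{l'}2^{-l'(\gamma+1/2)}\tau_{al'}\lesssim\varepsilon_l+\xi. \tag{12}
$$
We apply (12) to three statistics.

*Moments of order at least two.* Take $C_{w,P}$ with $|P|\le1$. By Lemma 1, (10) and Step 1, its mean is $P(\phi(z)-w)+O(h^{s+1}+\bar hD)$ for a true unit $z\in\mathcal Z_a$. For a fitted unit $z'\in\hat{\mathcal Z}_a$ its mean is $P(z'-w)+O(h^{s+1})$. Hence $|\sigma_a(P(\cdot-w))|\lesssim\eta_l$. Let $b_a\in\mathbb R^k$ be $\sigma_a$ applied to the identity map. Taylor expansion at $w$ now gives
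$$
\sigma_a(F)=\nabla F(w)^\top b_a+O(\eta_l\|F\|_{C^s}). \tag{13}
$$

*First moments.* Take the vector statistic $G^{-1}\nabla\hat f(T,w)\{Y-\hat f(T,w)\}/\hat g(T,w)$. For a fitted unit $z'$ its mean is
$$F_1(z')=\Lambda\big[(\hat f_{z'}-\hat f_w)\hat g_{z'}/\hat g_w\big],$$
and the Jacobian of $F_1$ at $w$ is the identity. For a true unit $z$ its mean is $F_1(\phi(z))+\Lambda u_z+O(\bar hD)$, by (10). Since $\Lambda u_z=0$, (12) gives $|\sigma_a(F_1)|\lesssim\eta_l$. By (13), $|b_a|\lesssim\eta_l$, which proves the first part of (11).

*Noise moments.* Take $A_j(Y-\hat f(T,w))$ for $2\le j\le s$. For a fitted unit $z'$ its mean is $F_j(z')=\int(\hat f_{z'}-\hat f_w)^j\hat g_{z'}$. For a true unit $z$, (9) shows that its mean is $F_j(\phi(z))+\mathbb EA_j(V)+O(\bar hD)$. Now (12) and the first part of (11) give $|\mathbb EA_j(V)|\lesssim\eta_l$, which is the second part.

**Step 4: cell averages control point values.** We claim that for $U\in C^s(Q^+)$,
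$$
|U(z_0)|\lesssim\max_a\Big|\int U\,d\nu_a\Big|+h^s\|U\|_{C^s}, \tag{14}
$$
where the maximum is over the cells of Step 3.

Let $p$ be the Taylor polynomial of $U$ at $z_0$ of degree $s-1$. Then $|U-p|\lesssim h^s\|U\|_{C^s}$ on $Q^+$. By scaling and equivalence of norms on polynomials,
$$Kh\sup_{Q^+}|\nabla p|\le C_1\sup_Q|p|$$
for some $C_1=C_1(k,s)\ge1$. Choose $K=28LC_1$.

By Lemma 2, some $\mathcal Z_a$ contains a point where $|p|$ attains its maximum over $Q$. This set has diameter at most $14Lh$, so $p$ varies on it by at most $\frac12\sup_Q|p|$. Hence $|\int p\,d\nu_a|\ge\frac12\sup_Q|p|\ge\frac12|U(z_0)|$, and (14) follows.

**Step 5: conclusion.** For $j=0,1$ and each wavelet index $i$ at level $l$, define
$$F_{li}(z')=\langle\hat f_{z'}^{\,j}\hat g_{z'},\chi_{li}\rangle,\qquad U_{li}(z)=\langle f_z^{\,j}g_z,\chi_{li}\rangle-F_{li}(\phi(z)).$$
By (i) and (4), both have $C^s$ norm $O(2^{-l(\gamma+1/2)})$. Both noises are centered, so
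$$\langle M_{aj}-\hat M_{aj},\chi_{li}\rangle=\int U_{li}\,d\nu_a+\sigma_a(F_{li}).$$
Applying (6), (11) and (14) to the level-$l$ cells gives
$$|U_{li}(z_0)|\lesssim\varepsilon_l+2^{-l(\gamma+1/2)}\eta_l\qquad(l\le l_n).$$

The map $\phi$ is the same at all levels, so we may sum the wavelet series. Using (4) for $l>l_n$, and then (5),
$$
\big\|f_{z_0}^{\,j}g_{z_0}-\hat f_{\phi(z_0)}^{\,j}\hat g_{\phi(z_0)}\big\|_\infty\lesssim\sum_{l\le l_n}\big(2^{l/2}\varepsilon_l+2^{-l\gamma}\eta_l\big)+2^{-l_n\gamma}\lesssim\delta_n+r^s+\xi+\bar hD.
$$
The densities are bounded below, so $\|u_{z_0}\|_\infty+\|v_{z_0}\|_\infty$ obeys the same bound. So does $e(V)\lesssim\eta_0$. Taking the supremum over $z_0$ yields
$$D\le C(\delta_n+r^s+\xi)+C\bar hD.$$
For $c_0\le1/(2C)$ the last term is absorbed into the left side. ∎

### A.9 Proof of Lemma 4

Under $Q_b$, represent $Z$ as $\zeta_b(W,U)$, with $U$ uniform on $[0,1]$ and independent of $W$, and with $\zeta_b(w,\cdot)$ taking values in the conditional support. For shifts $\vartheta_0,\dots,\vartheta_{4n^2}\in[0,1]$, put
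$$\zeta(x)=\zeta_b\big(W(x_1),\ (x_2+\vartheta_{\lceil4n^2x_3\rceil})\bmod1\big).$$
Every choice of shifts gives a realization of $Q_b$.

Draw the shifts independently and uniformly. With probability at least $1/2$, the $2n$ observations use distinct shifts. On this event, given the covariates, the pairs $(T,Y)$ are independent with laws $Q_b(\cdot\mid W)$. The two mixture laws of the sample are therefore within $1/2+2n\,\mathrm{TV}$ in total variation. To finish, integrate the inequality $\|\tilde\psi-\psi_0\|+\|\tilde\psi-\psi_1\|\ge\|\psi_0-\psi_1\|$ against the minimum of the two mixture laws. ∎

### A.10 Proof of Proposition 1

Let $\Sigma\subset\mathbb R^{Nk}$ consist of the $N$-tuples of points on which some nonzero polynomial of degree at most $s$ vanishes. The zero set of each such polynomial has dimension at most $k-1$. Hence $\Sigma$ is semialgebraic of dimension at most $N(k-1)+\binom{k+s}s$. The Lipschitz map
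$$(y,z)\mapsto(y_i-\nabla f(t_i,z))_{i\le N}$$
sends $\Sigma\times\Omega$ to a null set, since $N>k+\binom{k+s}s$.

Let $v$ lie outside this null set, and write $f^v$ for the perturbed head. For every $z$ and every nonzero homogeneous $p$ of degree $1,\dots,s$, the continuous function $p(\nabla f^v(\cdot,z))$ is nonconstant. Compactness gives (iv). The case of degree one shows that $z\mapsto f^v_z$ is an immersion into $L^2[0,1]$.

If $f^v_z=f^v_{z'}$ with $z\ne z'$, then $v_i^\top(z-z')=f(t_i,z')-f(t_i,z)$ for all $i$. Solve for one coordinate of each $v_i$. This shows that such $v$ lie in finitely many locally Lipschitz images of sets of dimension $2k+N(k-1)<Nk$, so they also form a null set. An injective immersion of a compact cube is bi-Lipschitz, which gives (iii). ∎

### A.11 Proofs of the Corollaries

*Corollary 1.* The regression is Hölder of order $\beta$ in $(t,x)$, and the density of $(T,X)$ is bounded below. On the additional $n$ observations, compute the median of means of $Y$ in each cube of a grid of side $b\asymp(\log n/n)^{1/(2\beta+d+1)}$. With probability $1-O(1/n)$, this gives $\hat\mu$ with uniform error
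$$O\Big(b^\beta+\sqrt{\log n/(nb^{d+1})}\Big)=O(b^\beta).$$
Since $s>(d+1)/(2\beta)$, this is at most $r:=n^{-1/(2s+2)}$ for large $n$. Apply Theorem 1 with this $r$, for which $r^{s+1}=n^{-1/2}$. To control the exceptional event, return zero when no candidate exists and clip $\hat\psi$ to $[-L,L]$. ∎

*Corollary 2.* Condition on the first $n$ observations, on the event (6). The conditions on $c$ and $s$ make the right side of (7) $o(n^{-1/2})$. Hence $\mathbb ES_\varphi=\langle\varphi,\psi\rangle+o(n^{-1/2})$, and
$$\operatorname{Var}S_\varphi\ge\operatorname{Var}\mathbb E(S_\varphi\mid X)\to\operatorname{Var}\langle\varphi,\mu_X\rangle>0.$$
By (ii), $\mathbb E|S_\varphi|^3$ is bounded. This gives Lyapunov's condition and the consistency of $\hat\sigma^2$, and the claim follows. ∎
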